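# Safe Interference Pricing for Robust MIMO Cognitive Radio: From Linearly to Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a cognitive radio (CR) network, the interference limits of the primary users (PUs) should hold even while the secondary users (SUs) are still adapting. We call a coordination mechanism *safe* if the worst-case global interference constraints hold in every round, and we determine how the number of rounds of a deterministic safe mechanism grows with the number $I$ of SUs. Consider the separable concave rate problems to which decomposition methods are applied. Fix the number of PUs, the number of antennas, a sufficiently small error, and a bound on the optimal value. Then linear prices need $\Theta(I)$ rounds, even if they are personalized. Arbitrary tariffs need $\Theta(\log I/\log\log I)$ rounds, whereas without safety the number of rounds does not depend on $I$. An anonymous progressive tariff, which charges interference raised to the power $1+O(1/\log I)$, needs $O(\log I)$ rounds and one broadcast scalar per PU and round. It requires no strong concavity, and the PUs need no channel knowledge. It extends to monotone games in which the SUs play an equilibrium at each posted tariff. Within successive convex approximation, it gives a safe algorithm whose limit points are stationary for the nonconvex sum-rate problem with arbitrary cross channels.**

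***Index Terms*—Cognitive Radio, Interference Temperature, MIMO, Monotone Games, Round Complexity, Safe Pricing, Worst-Case Robust Design.**

## I. Introduction

Underlay spectrum sharing rests on a promise to the license holders: the secondary network will keep its interference below a given limit. A *local* rule, which gives each SU a fixed share of the limit, keeps the promise without coordination but wastes the shares of idle SUs. A *global* rule constrains only the total. It is more efficient, but the SUs must then be coordinated by an iterative procedure [1]–[4], and the promise may be broken before that procedure converges.

Yang, Scutari, Song and Palomar [1] studied MIMO networks under global constraints that are robust to errors in the SU-to-PU channels, and their algorithms expose a dilemma. In the dual scheme, each PU broadcasts one price. The observed speed does not depend on the number of SUs, but intermediate iterates can violate the limits. In the primal scheme, each PU assigns a budget to each SU. The limits always hold, but signaling is heavier and convergence slows as SUs are added. The authors regard these drawbacks as the cost of permanent feasibility, and suggest a large initial price as a partial remedy for the dual scheme. It is natural to ask what this cost really is. Must a safe mechanism slow down as the network grows, and can it keep the signaling of anonymous prices?

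Safe pricing has since been studied for network utility maximization. Magnússon *et al.* [5], [6] treat a single supplier and bound the number of bits needed to reach a given accuracy without overload. Turan and Alizadeh [7] obtain $O(\sqrt T)$ regret over $T$ rounds for scalar, strongly concave users and a $0/1$ constraint matrix. Turan, Hutchinson and Alizadeh [8] obtain $O(\log T)$ regret over a known convex set, using personalized prices and estimated Jacobians; they need strongly concave utilities with Lipschitz Hessians. The bounds in [7], [8] depend on curvature constants, which in a CR network depend on unknown channels and may degenerate. Neither work covers games. Other always-feasible methods [9]–[11] prescribe the users' updates or assign individual budgets. To our knowledge, the optimal dependence on the number of users has not been determined, and no safe anonymous tariff was known without strong concavity.

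We settle this dependence for deterministic mechanisms and separable concave problems (Theorem 1). The main contributions are as follows.

**Progressive tariffs.** Let every SU pay for its worst-case interference raised to the power $1+\theta$, with $\theta=\varepsilon/(2\ln I)$. We give a price update that is safe for all smooth concave utilities and, more generally, for all monotone games. With $P$ PUs, the response has relative gap at most $\varepsilon$ in all but $O(P^{3/2}\varepsilon^{-2}\log I)$ rounds, up to a logarithmic factor in $P/\varepsilon$ and in the looseness of an initial bound (Theorem 5).

**Linear prices.** For separable MIMO rate utilities with at most $N$ streams in total, the same update with $\theta=0$ is safe and has gap at most $108NP^{3/2}/T$ after $T$ rounds, whatever the channels (Theorem 6). For $T\ge I\ge2P$, every deterministic safe mechanism with linear prices has worst-case gap at least $NP/(5T)$ (Theorem 9).

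**Arbitrary tariffs.** Every deterministic safe mechanism, including primal decomposition, needs $\Omega(\log I/\log\log I)$ rounds. This order is attained for separable concave problems with fixed $P$ and fixed accuracy (Theorems 10 and 11).

Several ingredients are borrowed. Our price update follows a central path in the manner of short-step interior-point methods [12], [13], but it uses no second-order information. Smoothing a dual function by a convex perturbation is classical [14], and power-law prices were studied for fairness in [15]. That safety limits the size of a price step is already central to [5]–[7]. The outer loop of Theorem 11 is the standard Lagrangian method for packing problems [16], [17].

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_*$ is the nuclear norm, and $\langle\mathbf X,\mathbf Y\rangle=\Re\,\mathrm{tr}(\mathbf X^H\mathbf Y)$. The symbol $\circ$ denotes the entrywise product, $\mathbf 1$ is the all-one vector, and $x^+=\max\{x,0\}$. Rates are in nats.

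Section II gives the model and the main theorem. Section III presents the anonymous mechanisms. Section IV proves the lower bounds and gives a matching mechanism. Section V concludes.

## II. System Model and Problem Formulation

### A. System model

There are $P$ PUs and $I\ge2$ SUs. SU $i$ chooses a covariance matrix $\mathbf Q_i$ in a set $\mathcal Q_i$ and obtains the rate

$$r_i(\mathbf Q)=\ln\det\big(\mathbf I+\mathbf R_i^{-1}\mathbf H_{ii}\mathbf Q_i\mathbf H_{ii}^H\big),\qquad \mathbf R_i=\mathbf R_{n_i}+\sum_{j\ne i}\mathbf H_{ij}\mathbf Q_j\mathbf H_{ij}^H, \tag{1}$$

where $\mathbf R_{n_i}\succ\mathbf 0$. The number $N\ge1$ is a known upper bound on $\sum_i\operatorname{rank}\mathbf H_{ii}$. The local set and the worst-case interference at PU $p$ have the form

$$\mathcal Q_i=\Big\{\mathbf Q_i\succeq\mathbf 0:\max_{\mathbf E\in\mathcal E_i}\langle\mathbf E,\mathbf Q_i\rangle\le1\Big\},\qquad \phi_{pi}(\mathbf Q_i)=\max_{\mathbf G\in\mathcal G_{pi}}\langle\mathbf G,\mathbf Q_i\rangle. \tag{2}$$

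Here $\mathcal E_i$ and $\mathcal G_{pi}$ are compact sets of positive semidefinite matrices, possibly singletons, and $\mathcal Q_i$ is bounded. This covers total, peak and per-antenna power limits. The robust model of [1] is recovered when $\mathcal G_{pi}$ consists of the matrices $\mathbf B^H\mathbf B/I_p^{\max}$, with $\mathbf B$ ranging over the channel uncertainty region and $I_p^{\max}$ the limit of PU $p$. All limits are thus normalized to one, and the feasible set is

$$\mathcal Q=\Big\{\mathbf Q\in\prod_i\mathcal Q_i:\ \sum_i\phi_{pi}(\mathbf Q_i)\le1\ \text{for all }p\Big\}.$$

We write $\mathbf t_i=(\phi_{pi}(\mathbf Q_i))_{p=1}^P$.

### B. Game-theoretical and social-oriented formulations

Both designs of [1] fit the following assumptions on the utilities $u_i$ of the SUs. Only these assumptions are used unless (1) or (2) is invoked.

- **(A1)** Each $\mathcal Q_i$ is compact and convex and contains $\mathbf 0$. Each $\phi_{pi}$ is continuous, convex and nonnegative, with $\phi_{pi}(\mathbf 0)=0$.
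- **(A2)** Each $u_i(\mathbf Q_i,\mathbf Q_{-i})$ is continuously differentiable, is concave in $\mathbf Q_i$, and vanishes at $\mathbf Q_i=\mathbf 0$.
- **(A3)** For all $\mathbf Q,\mathbf Q'\in\prod_i\mathcal Q_i$, we have $\sum_i\langle\nabla_iu_i(\mathbf Q)-\nabla_iu_i(\mathbf Q'),\mathbf Q_i'-\mathbf Q_i\rangle\ge0$.

Define

$$V(\mathbf Q)=\sum_iu_i(\mathbf Q),\qquad V^\star(\mathbf Q)=\max_{\mathbf X\in\mathcal Q}\sum_iu_i(\mathbf X_i,\mathbf Q_{-i})\ge0 .$$

The *gap* of $\mathbf Q\in\mathcal Q$ is $V^\star(\mathbf Q)-V(\mathbf Q)\ge0$.

In the game, $u_i=r_i$. The gap then vanishes exactly at the solutions of the variational inequality that characterizes the price-clearing equilibria of [1]. The monotonicity assumption (A3) is weaker than the strong monotonicity used there; see also [18].

A network is *separable* if each $u_i$ depends only on $\mathbf Q_i$. Then (A3) follows from (A2), and $V^\star$ is a constant, namely the optimal total utility. A separable network is *of rate type* if (2) holds and

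$$u_i(\mathbf Q_i)=\ln\det(\mathbf I+\mathbf H_i\mathbf Q_i\mathbf H_i^H)-\langle\mathbf C_i,\mathbf Q_i\rangle,\qquad\mathbf C_i\succeq\mathbf 0,\qquad\sum_i\operatorname{rank}\mathbf H_i\le N. \tag{3}$$

The convex subproblems of the social design of [1], without their proximal term, are of this type (Section III-C).

### C. Safe mechanisms

A *tariff* is a nondecreasing, lower semicontinuous function $c:\mathbb R_+^P\to[0,\infty]$ with $c(\mathbf 0)=0$. In each round, a *mechanism* posts a tariff $c_i$ to each SU, as a deterministic function of its past observations. The SUs then transmit a *response*: a profile in which each $\mathbf Q_i$ maximizes $u_i(\cdot,\mathbf Q_{-i})-c_i(\mathbf t_i(\cdot))$ over $\mathcal Q_i$. Afterwards the mechanism may observe every $\mathbf Q_i$ and $\mathbf t_i$. It knows $I$, $P$, $N$ and the class of possible networks, but not the network itself.

A mechanism is *safe* if every response in every round lies in $\mathcal Q$, for every network in the class and every way of breaking ties. It is *linear* if $c_i(\mathbf t)=\langle\boldsymbol\mu_i,\mathbf t\rangle$, and *anonymous* if all SUs face the same tariff. Dual decomposition is linear and anonymous. A budget in primal decomposition is a tariff with values $0$ and $\infty$.

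As in [7], [8], a response is an actual transmission. The model has no preliminary negotiation after which demands could be curtailed.

**Theorem 1.** *Fix $P$, $n$ and $\varepsilon\in(0,1/3]$. Consider the rate-type networks with $I$ SUs, at most $n$ antennas per node, and $V^\star\le1$. As $I\to\infty$, the least number of rounds after which a deterministic mechanism can guarantee a feasible response with gap at most $\varepsilon$ is:*

(a) *$O(1)$, with arbitrary tariffs, if earlier rounds may violate the constraints;*

(b) *$\Theta(I)$ for safe linear mechanisms, whether anonymous or not;*

(c) *$\Theta(\log I/\log\log I)$ for safe mechanisms with arbitrary tariffs.*

*Moreover, Algorithm 1 below is safe and anonymous, and achieves this guarantee in $O(\log I)$ rounds.*

The proof is assembled in Section IV-D.

**Remark 2 (On large initial prices).** A high starting price does not make the gradient rule of [1] safe. Take one active single-antenna SU with utility $\ln(1+q/10)$ and $q\in[0,2]$, and two PUs. Consider two networks, with $\mathbf t=(q,q/2)$ and $\mathbf t=(q/2,q)$. Their unique optimal price vectors are $(1/11,0)$ and $(0,1/11)$.

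Start from any prices at which the SU is silent in both networks. The two runs post the same prices up to and including the first round in which the SU transmits in one of them. In that round, say with $\mu_1\le\mu_2$, we have $\mu_1+\mu_2/2<1/10$, so $\mu_1<1/15$. To converge in the first network, $\mu_1$ must later increase. The gradient rule raises a price only after a violation.

## III. Safe Pricing with Anonymous Tariffs

### A. The price update

For $\theta\ge0$, define the *load* of PU $p$ by

$$s_p=\sum_is_{pi},\qquad s_{pi}=I^\theta\phi_{pi}(\mathbf Q_i)^{1+\theta}.$$

Jensen's inequality and the superadditivity of $x^{1+\theta}$ give

$$\Big(\sum_i\phi_{pi}\Big)^{1+\theta}\le s_p\le I^\theta\Big(\sum_i\phi_{pi}\Big)^{1+\theta}. \tag{4}$$

The condition $s_p\le1$ is the global constraint when $\theta=0$. It tends to the local constraints $\phi_{pi}\le1/I$ as $\theta\to\infty$. We shall move a distance of order $1/\ln I$ from the first toward the second.

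Algorithm 1 keeps the value $\mu_p(1-s_p)$ of each PU's unused capacity close to a common target $\eta$, which it lowers slowly. A price can therefore rise before its constraint is violated.

---

**Algorithm 1: Safe Anonymous Pricing**

**Data:** $\theta\ge0$ and $A>0$. Set $\boldsymbol\mu^1=2A\mathbf 1$, $\eta_1=2A$ and $k=1$.

**(S.1):** Post the tariff $c(\mathbf t)=I^\theta\sum_p\mu_p^k\,t_p^{1+\theta}$. The SUs respond with $\mathbf Q^k$.

**(S.2):** Each PU $p$ obtains its load $s_p^k$ and forms $e_p^k=\mu_p^k(1-s_p^k)-\eta_k$.

**(S.3):** Let $\bar\mu_k=\max_p\mu_p^k$. Set $\Lambda_k=8\bar\mu_k/\theta$ if $\theta>0$, and $\Lambda_k=12N$ if $\theta=0$. Update

$$\mu_p^{k+1}=\mu_p^k\Big(1-\frac{e_p^k}{\Lambda_k}\Big),\qquad\eta_{k+1}=\eta_k\Big(1-\frac{\eta_k}{6\sqrt P\,\Lambda_k}\Big).$$

**(S.4):** Set $k\leftarrow k+1$ and return to (S.1).

---

At positive prices the payoffs are continuous and concave in each SU's own variable, so a response exists [19]. We use the algorithm in two settings.

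- **Progressive setting.** (A1)–(A3) hold and $0<\theta\le1$. Either $A\ge V^\star(\mathbf Q)$ for all $\mathbf Q\in\prod_i\mathcal Q_i$, or the utilities are (1) or (3) and $A=N$.
- **Linear setting.** The network is of rate type, $\theta=0$ and $A=N$.

The key property is a bound on the reaction of the loads to one price step.

**Lemma 3.** *In either setting, suppose that $\boldsymbol\mu^k>\mathbf 0$, $0<\eta_k\le2A$ and $\|\mathbf e^k\|\le\eta_k/2$. Then $\eta_k\le\Lambda_k/2$ and $\boldsymbol\mu^{k+1}>\mathbf 0$, and the vector $\mathbf d=\boldsymbol\mu^k\circ(\mathbf s^{k+1}-\mathbf s^k)$ satisfies*

$$\|\mathbf d\|^2\le\langle\mathbf e^k,\mathbf d\rangle. \tag{5}$$

*Proof:* See Appendices A and B. ∎

Inequality (5) plays the role of the co-coercivity used in [1]. Unlike that property, it involves no channel, no Lipschitz constant and no modulus of strong monotonicity.

**Proposition 4.** *In either setting, for every $k$, we have $\|\mathbf e^k\|\le\eta_k/2$ and $\mathbf Q^k\in\mathcal Q$. Moreover,*

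$$V(\mathbf Q^k)\ge I^{-\theta}V^\star(\mathbf Q^k)-\tfrac32P\eta_k,\qquad\bar\mu_k\le\tfrac32\eta_k+V^\star(\mathbf Q^k). \tag{6}$$

*Proof:* Silence is always available to an SU, so every response satisfies

$$0\le\langle\boldsymbol\mu^k,\mathbf s^k\rangle\le V(\mathbf Q^k). \tag{7}$$

*First round.* Since $\mathbf e^1=-2A\mathbf s^1$, it suffices to show that $\langle\boldsymbol\mu^1,\mathbf s^1\rangle\le A$.

For utilities (1) or (3), apply the optimality condition of each SU in the direction of $\mathbf 0$, and use the convexity of $s_{pi}$. This gives $\langle\boldsymbol\mu^1,\mathbf s^1\rangle\le\sum_i\langle\nabla_iu_i(\mathbf Q^1),\mathbf Q_i^1\rangle\le N$. The last step uses $\mathrm{tr}((\mathbf R+\mathbf S)^{-1}\mathbf S)\le\operatorname{rank}\mathbf S$ for $\mathbf R\succ\mathbf 0$ and $\mathbf S\succeq\mathbf 0$.

If instead $A$ bounds $V^\star$, let $\rho=\max\{1,\|\mathbf s^1\|_\infty\}$. By convexity and (4), $\mathbf Q^1/\rho\in\mathcal Q$. Concavity then gives $V(\mathbf Q^1)\le\rho A$. If $\rho>1$, (7) would give $2A\rho\le\rho A$. Hence $\rho=1$, and the claim follows from (7).

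*Induction.* Drop the index $k$, and put $h=\eta/\Lambda\le1/2$ and $\boldsymbol\delta=\mathbf e/\Lambda$. Then

$$\mu_p^{k+1}(1-s_p^{k+1})=(1-\delta_p)(\eta+e_p-d_p),$$

so that

$$\boldsymbol\mu^{k+1}\circ(\mathbf 1-\mathbf s^{k+1})-\eta\mathbf 1=\big((1-h)\mathbf e-\mathbf d\big)-\boldsymbol\delta\circ(\mathbf e-\mathbf d).$$

Expanding the square and using (5) shows that $\|a\mathbf e-\mathbf d\|\le a\|\mathbf e\|$ for every $a\ge1/2$. Also $\|\boldsymbol\delta\|_\infty\le h/2$. The norm of the right-hand side is therefore at most $(1-h)\eta/2+h\eta/4$. Replacing $\eta$ by $\eta_{k+1}$ adds at most $h\eta/6$. Thus

$$\|\mathbf e^{k+1}\|\le\frac\eta2-\frac{h\eta}{12}\le\frac{\eta_{k+1}}2 .$$

*Consequences.* We have shown that

$$\eta_k/2\le\mu_p^k(1-s_p^k)\le3\eta_k/2\quad\text{for all }p. \tag{8}$$

Hence $s_p^k<1$, and $\mathbf Q^k\in\mathcal Q$ by (4). The bound on $\bar\mu_k$ follows from (7), (8) and $V(\mathbf Q^k)\le V^\star(\mathbf Q^k)$.

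Finally, let $\mathbf X\in\mathcal Q$. By (4), the loads of $I^{-\theta}\mathbf X$ are at most one. Comparing each $\mathbf Q_i^k$ with the deviation $I^{-\theta}\mathbf X_i$, and using concavity, we get

$$V(\mathbf Q^k)-\langle\boldsymbol\mu^k,\mathbf s^k\rangle\ge I^{-\theta}\sum_iu_i(\mathbf X_i,\mathbf Q_{-i}^k)-\langle\boldsymbol\mu^k,\mathbf 1\rangle .$$

Together with (8), this proves (6). ∎

### B. Convergence

**Theorem 5 (Progressive tariffs).** *In the progressive setting, let $\varepsilon\in(0,1]$ and $\theta=\varepsilon/(2\ln I)$. Suppose that $V^\star(\mathbf Q)\ge v>0$ on $\mathcal Q$. Then Algorithm 1 is safe, and $V(\mathbf Q^k)\ge(1-\varepsilon)V^\star(\mathbf Q^k)$ in all but at most*

$$K=1+\frac{432\,P^{3/2}\ln I}{\varepsilon^2}\Big(\ln\frac{6PA}{\varepsilon v}\Big)^+$$

*rounds. If the network is separable, the inequality holds for every $k>K$.*

*Proof:* Safety is part of Proposition 4. Call round $k$ *early* if $\eta_k>\varepsilon V^\star(\mathbf Q^k)/(3P)$. Since $I^{-\theta}\ge1-\varepsilon/2$, (6) gives the claimed inequality in every round that is not early.

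In an early round, (6) gives $\bar\mu_k\le9P\eta_k/(2\varepsilon)$. Therefore

$$1-\frac{\eta_{k+1}}{\eta_k}=\frac{\theta\eta_k}{48\sqrt P\,\bar\mu_k}\ge\frac{\varepsilon^2}{432P^{3/2}\ln I}.$$

The sequence $\eta_k$ decreases from $2A$ and exceeds $\varepsilon v/(3P)$ in every early round. Hence there are at most $K$ early rounds. If $V^\star$ is constant, they precede all other rounds. ∎

The algorithm does not need to know $v$.

**Theorem 6 (Linear prices).** *For every rate-type network, Algorithm 1 with $\theta=0$ and $A=N$ is safe, and*

$$V^\star-V(\mathbf Q^k)\le\frac{108\,NP^{3/2}}{k}\quad\text{for all }k\ge1.$$

*Proof:* The update gives $1/\eta_{k+1}\ge1/\eta_k+1/(72N\sqrt P)$. Hence $\eta_k\le72N\sqrt P/k$, and (6) applies. ∎

**Remark 7 (On Algorithm 1).** Theorem 6 holds at every signal-to-noise ratio, for channels of any rank, and for any uncertainty regions. It does not extend to all concave utilities. If two SUs have the same linear utility and each can fill the limit alone, an anonymous linear price either silences both or allows a violation. Theorem 5 covers such utilities as well.

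### C. The nonconvex sum-rate problem

Consider maximizing $U=\sum_ir_i$ over $\mathcal Q$, under (1)–(2), with arbitrary cross channels. Following [1], [20], we associate with an anchor $\mathbf Q^\nu\in\mathcal Q$ the utilities

$$u_i(\mathbf X_i)=r_i(\mathbf X_i,\mathbf Q_{-i}^\nu)+\langle\boldsymbol\Pi_i,\mathbf X_i\rangle,\qquad\boldsymbol\Pi_i=\sum_{j\ne i}\nabla_ir_j(\mathbf Q^\nu). \tag{9}$$

Interference can only lower a rate, so $\boldsymbol\Pi_i\preceq\mathbf 0$. Thus (9) has the form (3).

Choose $\gamma_\nu\in(0,1]$ and $\varepsilon_\nu\in(0,1/3]$ such that

$$\sum_\nu\gamma_\nu=\infty,\qquad\sum_\nu\gamma_\nu^2<\infty,\qquad\sum_\nu\gamma_\nu\varepsilon_\nu<\infty.$$

At outer iteration $\nu$, run Algorithm 1 on (9) with $A=N$ and $\theta=\varepsilon_\nu/(2\ln I)$. Stop at the first $k$ for which $\eta_k\le\varepsilon_\nu(1+\bar\mu_k)/P$. Call the last response $\mathbf Z^\nu$, and set $\mathbf Q^{\nu+1}=\mathbf Q^\nu+\gamma_\nu(\mathbf Z^\nu-\mathbf Q^\nu)$.

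**Corollary 8.** *Starting from any $\mathbf Q^0\in\mathcal Q$, all responses and anchors of this scheme lie in $\mathcal Q$. Outer iteration $\nu$ takes at most*

$$2+96P^{3/2}\varepsilon_\nu^{-2}\ln I\,\ln(2NP/\varepsilon_\nu)$$

*rounds. Every limit point of $\{\mathbf Q^\nu\}$ is a stationary point of $U$ on $\mathcal Q$.*

*Proof:* See Appendix C. ∎

**Discussion on the implementation.** In each round, PU $p$ broadcasts one price and needs one sum, $s_p^k$. The quantities $\eta_k$ and $\Lambda_k$ are functions of the broadcast prices. The signaling is therefore that of the dual scheme in [1], where the SUs also report their worst-case interference and exchange the matrices $\boldsymbol\Pi_i$. Each SU still solves a convex problem.

In the game, a round is an equilibrium at the posted tariff, as in the outer loop of [1, Algorithm 1]. Our guarantee does not cover the inner iterations by which the SUs reach that equilibrium. Separable networks and Corollary 8 involve no such iterations. Corollary 8 does not bound the number of outer iterations.

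## IV. The Limits of Safe Coordination

Both lower bounds use rate-type networks with $\mathbf C_i=\mathbf 0$ and perfectly known SU-to-PU channels. They therefore apply to any larger class.

### A. Linear prices

Let $I\ge P$ and $g>0$. The class $\mathcal N(n,g)$ consists of the following networks. SU $i$ has $n$ antennas, channel $\mathbf H_i=\sqrt{g_i}\,\mathbf I$ with $0\le g_i\le g$, and power limit $\mathrm{tr}\,\mathbf Q_i\le2$. It causes interference $\mathrm{tr}\,\mathbf Q_i$ at one PU $p(i)$ and none at the others. Here $N=nI$.

**Theorem 9.** *For every deterministic linear mechanism that is safe on $\mathcal N(n,g)$ and every $T$, there is a network in this class on which all SUs can remain silent during the first $T$ rounds, although*

$$V^\star\ge nP\ln\Big(1+\Big(\frac ng+\frac T{I-P+1}\Big)^{-1}\Big).$$

*In particular, if $T\ge I\ge2P$ and $g\ge n$, the gap in round $T$ can be at least $NP/(5T)$.*

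*Proof:* By water-filling, an SU with $g_i>0$ that faces the price $\mu$ at its PU causes interference $\min\{2,\,n(1/\mu-1/g_i)^+\}$.

Consider the run in which all $g_i=0$ and all SUs are silent. Let $\mu_{pi}^k$ be the prices posted in this run, and define

$$w_{pi}^0=1/g,\qquad w_{pi}^k=\max\{w_{pi}^{k-1},1/\mu_{pi}^k\}.$$

Fix $p$ and $k$, and consider the network with $p(i)=p$ and $g_i=1/w_{pi}^{k-1}$ for all $i$. Its SUs are silent before round $k$, so the mechanism posts the same prices in round $k$. Safety forces

$$n\sum_i(w_{pi}^k-w_{pi}^{k-1})\le1.$$

By induction, all these numbers are finite, and $\sum_i(w_{pi}^T-1/g)\le T/n$ for each $p$.

We can therefore choose distinct SUs $i_1,\dots,i_P$, one after another, such that

$$w_{p\,i_p}^T\le a\triangleq\frac1g+\frac T{n(I-P+1)}.$$

Attach SU $i_p$ to PU $p$ with gain $1/a$, and give all other SUs gain zero. Silence is then a response in each of the first $T$ rounds. The feasible choice $\mathbf Q_{i_p}=\mathbf I/n$ has total utility $nP\ln(1+1/(na))$.

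Under the last set of hypotheses, $na\le1+2T/I\le4T/I$. It remains to use $\ln(1+x)\ge4x/5$ for $0\le x\le1/4$. ∎

Theorem 6 is thus optimal in $N$ and in the number of rounds, and within a factor $O(\sqrt P)$ in $P$.

### B. Arbitrary tariffs

Consider single-antenna SUs with interference $q_i$ at a single PU and an unknown power limit $q_i\le b_i\le1$. Each utility is either $\ln(1+q_i)$ or zero. On this class $V^\star\le1$.

**Theorem 10.** *Let $I\ge(20T)^T$. For every deterministic mechanism that is safe on this class, there are a network and a run in which the total utility is at most $0.3$ in each of the first $T$ rounds, although $V^\star\ge\ln2$.*

*Proof:* Put $L=20T$ and $\ell_k=2L^{k-1-T}$. Give the utility $\ln(1+q)$ to a set $S_0$ of $L^T$ SUs. The other SUs have zero utility and stay silent.

We construct sets $S_0\supset S_1\supset\dots\supset S_T$ with $|S_k|=L^{T-k}$, such that the following holds after round $k$:

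- the SUs in $S_{j-1}\setminus S_j$, for $1\le j\le k$, have power limit $2\ell_{j-1}$;
- the first $k$ rounds form a valid run when the SUs in $S_k$ have power limit $1$;
- the SUs in $S_k$ have never used power above $\ell_k$.

This is trivial for $k=0$. Given such a run with $k<T$, extend it by one round. By safety, the powers of the SUs in $S_k$ sum to at most one. At least half of them are therefore at most $2/|S_k|=\ell_{k+1}$. Choose $S_{k+1}$ among those SUs.

Lower the power limit of the SUs in $S_k\setminus S_{k+1}$ to $2\ell_k$. Their first $k$ responses remain feasible, and hence remain optimal. The tariffs of round $k+1$ are thus unchanged. Recomputing the responses of these SUs in round $k+1$ completes the step.

In the final network, the total power in each of the first $T$ rounds is at most

$$\sum_{k<T}2\ell_k|S_k|+\ell_T=\frac{4T+2}{L}\le0.3.$$

The total utility is at most the total power. The SU in $S_T$ has power limit one, so $V^\star\ge\ln2$. ∎

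In this construction, a lowered power limit is inactive in all rounds before it is assigned. Reporting Lagrange multipliers, as primal decomposition does, would therefore not help the mechanism.

### C. A matching mechanism

Let $J(I)$ be the least integer $J$ with $J^J\ge I$. Then $J(I)=\Theta(\log I/\log\log I)$.

**Theorem 11.** *Consider the separable networks that satisfy (A1)–(A2) and $V^\star\le A$, and let $\varepsilon\in(0,1]$. There is a deterministic safe mechanism whose response after $O(P^4\varepsilon^{-5}J(I))$ rounds has gap at most $\varepsilon A$. If earlier rounds may be infeasible, $O(P^3\varepsilon^{-4})$ rounds suffice.*

The mechanism learns the demand at a given price by raising a cap adaptively. Put $M=2P/\varepsilon$ and $\lambda=A/M$. Call $\|\mathbf t_i\|_\infty$ the *size* of a response. Algorithm 2 stores one past response of each SU, called its *record*.

---

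**Algorithm 2: Safe Demand Query at a Price $\boldsymbol\mu\ge\mathbf 0$**

**Data:** Set all records to $\mathbf 0$, $S_1=\{1,\dots,I\}$ and $j=1$.

**(S.1):** Set $\kappa_j=\min\{1,2M/|S_j|\}$. Serve $S_j$ in groups of at most $\lfloor1/\kappa_j\rfloor$ SUs, one group per round. The served SUs pay $\langle\boldsymbol\mu+\lambda\mathbf 1,\mathbf t_i\rangle$, with their size capped at $\kappa_j$. All other SUs have cap zero.

**(S.2):** Replace the record of each $i\in S_j$ by its new response, unless the new response has smaller size.

**(S.3):** If $\kappa_j<1$, let $S_{j+1}$ consist of the SUs in $S_j$ whose record has size $\kappa_j$. Otherwise let $S_{j+1}=\emptyset$.

**(S.4):** If $S_{j+1}=\emptyset$, or the total size of the records is at least $M$, return the records. Otherwise set $j\leftarrow j+1$ and return to (S.1).

---

**Lemma 12.** *Algorithm 2 is safe and takes at most $(4M+1)J(I)$ rounds. The returned profile $\mathbf Q$ and its total interference $\mathbf g=\sum_i\mathbf t_i$ satisfy*

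$$\|\mathbf g\|_\infty\le3M,\qquad V(\mathbf Q)+\langle\boldsymbol\mu,\mathbf 1-\mathbf g\rangle\ge V^\star-\varepsilon A/2. \tag{10}$$

The lemma and Theorem 11 are proved in Appendix D.

### D. Proof of Theorem 1

Part (a) and the upper bound in (c) follow from Theorem 11 with $A=1$. The upper bound in (b) is Theorem 6 with $N=nI$.

For the lower bounds, let only one PU receive interference. Apply Theorem 9 with one PU and $n=g=1$; all networks in that class have $V^\star\le1$. For $T\le I$, the gap can be at least $\ln(3/2)>1/3$, which proves (b). Theorem 10 gives a gap of at least $\ln2-0.3>1/3$ whenever $(20T)^T\le I$, which proves (c).

For the last claim, run Algorithm 1 with $A=1$ and $\theta=\varepsilon/(2\ln I)$. If $V^\star\le\varepsilon$, every response has gap at most $\varepsilon$, by Proposition 4 and (7). Otherwise apply Theorem 5 with $v=\varepsilon$. ∎

## V. Conclusions

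We have determined how the cost of protecting the PUs in every round depends on the number of SUs, for deterministic mechanisms and separable concave rate problems with the other parameters fixed. The cost is linear in $I$ under linear prices and of order $\log I/\log\log I$ under arbitrary tariffs. A slightly progressive anonymous tariff comes within a factor $O(\log\log I)$ of the optimum and keeps the signaling of dual decomposition. The same tariff applies to monotone games and to the subproblems of nonconvex sum-rate maximization.

Our lower bounds do not cover randomized mechanisms. The optimal dependence on $P$ also remains open, as does the safety of the inner iterations of the game.

## Appendix A: Proof of Lemma 3 in the Progressive Setting

Drop the index $k$, and mark the quantities of round $k+1$ with a prime. Put $\boldsymbol\delta=\mathbf e/\Lambda$ and

$$\beta=\langle\boldsymbol\mu-\boldsymbol\mu',\mathbf s'-\mathbf s\rangle=\langle\boldsymbol\delta,\mathbf d\rangle .$$

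Then (5) is equivalent to $\|\mathbf d\|^2\le\Lambda\beta$.

The hypothesis gives $\mu_p(1-s_p)\ge\eta/2$. Hence $s_p\le1$ and $\eta\le2\bar\mu$. It follows that $\eta/\Lambda\le\theta/4$ and $\|\boldsymbol\delta\|\le\theta/8$, so that $\boldsymbol\mu'>\mathbf 0$.

Let $f(y)=I^\theta y^{1+\theta}$, $y_{pi}=\phi_{pi}(\mathbf Q_i)$ and $\boldsymbol\Delta_i=\mathbf Q_i'-\mathbf Q_i$. Define

$$b_{pi}=f(y_{pi}')-f(y_{pi})-\dot f(y_{pi})(y_{pi}'-y_{pi}),$$

where $\dot f$ is the derivative of $f$. The function $f$ is increasing and $\phi_{pi}$ is convex. Hence, on $[0,1]$, the function

$$x\mapsto u_i(\mathbf Q_i+x\boldsymbol\Delta_i,\mathbf Q_{-i})-\sum_p\mu_pf\big(y_{pi}+x(y_{pi}'-y_{pi})\big)$$

is at most the payoff of $\mathbf Q_i+x\boldsymbol\Delta_i$, with equality at $x=0$. It is therefore maximized at $x=0$, and differentiation gives

$$\langle\nabla_iu_i(\mathbf Q),\boldsymbol\Delta_i\rangle\le\sum_p\mu_p(s_{pi}'-s_{pi}-b_{pi}).$$

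In the same way, the optimality of $\mathbf Q_i'$ gives

$$\langle\nabla_iu_i(\mathbf Q'),\boldsymbol\Delta_i\rangle\ge\sum_p\mu_p'(s_{pi}'-s_{pi}).$$

Subtracting, summing over $i$ and using (A3), we obtain

$$\beta\ge\sum_{p,i}\mu_pb_{pi}. \tag{11}$$

We claim that

$$b_{pi}\ge\frac{\theta\,(s_{pi}'-s_{pi})^2}{4\max\{s_{pi},s_{pi}'\}}, \tag{12}$$

with $0/0$ read as $0$. If $s_{pi}=0$, then $b_{pi}=s_{pi}'$ and the claim is clear. Otherwise let $r=s_{pi}'/s_{pi}$ and $a=1/(1+\theta)$. Then $b_{pi}=s_{pi}B(r)$, where

$$B(r)=r-1-(r^a-1)/a.$$

The function $B$ and its derivative vanish at $r=1$, and its second derivative is $(1-a)r^{a-2}$. This is at least $1-a$ for $r\le1$, and at least $(1-a)r^{-3}$ for $r\ge1$. Integrating twice gives $B(r)\ge(1-a)(r-1)^2/(2\max\{1,r\})$. Since $1-a\ge\theta/2$, (12) follows.

Let $D_p=\mu_p\sum_i|s_{pi}'-s_{pi}|$, so that $|d_p|\le D_p$. Because $s_p\le1$, we have $\mu_p\sum_i\max\{s_{pi},s_{pi}'\}\le\mu_p+D_p$. By (11), (12) and the Cauchy–Schwarz inequality,

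$$\beta\ge\frac\theta4\sum_p\frac{D_p^2}{\mu_p+D_p}\ge\frac\theta4\,\frac{\|\mathbf D\|^2}{\bar\mu+\|\mathbf D\|}.$$

On the other hand, $\beta\le\|\boldsymbol\delta\|\|\mathbf D\|\le\theta\|\mathbf D\|/8$. Together these imply $\|\mathbf D\|\le\bar\mu$. Hence $\beta\ge\theta\|\mathbf D\|^2/(8\bar\mu)\ge\|\mathbf d\|^2/\Lambda$. ∎

## Appendix B: Proof of Lemma 3 in the Linear Setting

Keep the notation $\boldsymbol\delta$ and $\beta$ of Appendix A. Now $\eta\le2N$ and $\Lambda=12N$. Thus $\eta/\Lambda\le1/6$ and $\|\boldsymbol\delta\|_\infty\le1/12$, so that $\boldsymbol\mu'>\mathbf 0$.

Collect the matrices of all SUs into block-diagonal matrices $\mathbf Q$, $\mathbf H$ and $\mathbf C$. Put

$$\boldsymbol\Delta=\mathbf Q'-\mathbf Q,\qquad\mathbf Y=\mathbf I+\mathbf H\mathbf Q\mathbf H^H,\qquad\mathbf W=\mathbf H^H\mathbf Y^{-1}\mathbf H .$$

*Optimality conditions.* A small multiple of the identity is a Slater point of each $\mathcal Q_i$. By (2), the subgradients of the interference and power functions are positive semidefinite. The KKT conditions at $\mathbf Q$ therefore read

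$$\mathbf W+\mathbf Z=\sum_p\mu_p\mathbf G_p+\mathbf C+\mathbf E. \tag{13}$$

Here $\mathbf G_p\succeq\mathbf 0$ is a subgradient of $s_p$ at $\mathbf Q$. The matrix $\mathbf Z\succeq\mathbf 0$ satisfies $\mathbf Z\mathbf Q=\mathbf 0$. The matrix $\mathbf E\succeq\mathbf 0$ comes from the power limits and satisfies $\langle\mathbf E,\boldsymbol\Delta\rangle\le0$.

Define the nonnegative numbers

$$\alpha=\langle\mathbf W-\mathbf W',\boldsymbol\Delta\rangle,\qquad\zeta=\langle\mathbf Z,\mathbf Q'\rangle,\qquad b=\sum_p\mu_p\big(s_p'-s_p-\langle\mathbf G_p,\boldsymbol\Delta\rangle\big).$$

Pairing (13) with $\boldsymbol\Delta$ gives $\langle\mathbf W-\mathbf C,\boldsymbol\Delta\rangle+\zeta+b\le\langle\boldsymbol\mu,\mathbf s'-\mathbf s\rangle$. The optimality of $\mathbf Q'$ gives $\langle\mathbf W'-\mathbf C,\boldsymbol\Delta\rangle\ge\langle\boldsymbol\mu',\mathbf s'-\mathbf s\rangle$. Hence

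$$\alpha+\zeta+b\le\beta. \tag{14}$$

*Change of the received covariance.* The matrix $\mathbf X=\mathbf Y^{-1/2}\mathbf H\boldsymbol\Delta\mathbf H^H\mathbf Y^{-1/2}$ has at most $N$ nonzero eigenvalues $x_j$, all greater than $-1$. Moreover,

$$\alpha=\mathrm{tr}\big((\mathbf Y^{-1}-\mathbf Y'^{-1})(\mathbf Y'-\mathbf Y)\big)=\sum_j\frac{x_j^2}{1+x_j}.$$

Let $\xi=\|\mathbf X\|_*$. The Cauchy–Schwarz inequality gives $\xi^2\le\alpha(N+\xi)$. By (14), $\xi\le\sqrt{N\beta}+\beta$, and so $N+\xi\le(\sqrt N+\sqrt\beta)^2$.

*Change of the interference.* Let $\mathbf S=\sum_p\pm\mu_p\mathbf G_p$, where the $p$th sign is that of $\langle\mathbf G_p,\boldsymbol\Delta\rangle$. Then $\|\mathbf d\|_1\le\langle\mathbf S,\boldsymbol\Delta\rangle+b$. Put

$$\mathbf K=\begin{bmatrix}\mathbf Y^{-1/2}\mathbf H\\ \mathbf Z^{1/2}\end{bmatrix}.$$

By (13), $-\mathbf K^H\mathbf K\preceq\mathbf S\preceq\mathbf K^H\mathbf K$. Thus $\mathbf S=\mathbf K^H\boldsymbol\Theta\mathbf K$ for some $\boldsymbol\Theta$ of spectral norm at most one, and $\langle\mathbf S,\boldsymbol\Delta\rangle\le\|\mathbf K\boldsymbol\Delta\mathbf K^H\|_*$.

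Since $\mathbf Q\mathbf Z^{1/2}=\mathbf 0$, the diagonal blocks of $\mathbf K\boldsymbol\Delta\mathbf K^H$ are $\mathbf X$ and $\mathbf Z^{1/2}\mathbf Q'\mathbf Z^{1/2}$. Their nuclear norms are $\xi$ and $\zeta$. The off-diagonal block satisfies

$$\|\mathbf Y^{-1/2}\mathbf H\mathbf Q'\mathbf Z^{1/2}\|_*^2\le\mathrm{tr}(\mathbf Y^{-1}\mathbf H\mathbf Q'\mathbf H^H)\,\zeta\le(N+\xi)\zeta .$$

Combining these bounds with (14), we get

$$\|\mathbf d\|_1\le\sqrt{N+\xi}\,\big(\sqrt\alpha+2\sqrt\zeta\big)+\zeta+b\le\sqrt{5N\beta}+(1+\sqrt5)\beta .$$

Finally, $\beta=\langle\boldsymbol\delta,\mathbf d\rangle\le\|\mathbf d\|_1/12$. Therefore $0.73\,\|\mathbf d\|_1\le\sqrt{5N\beta}$, and $\|\mathbf d\|^2\le\|\mathbf d\|_1^2\le12N\beta=\Lambda\beta$. ∎

## Appendix C: Proof of Corollary 8

Feasibility follows from Proposition 4 and the convexity of $\mathcal Q$.

Before the inner loop stops, we have $\eta_k>\varepsilon_\nu/P$ and $\eta_k>\varepsilon_\nu\bar\mu_k/P$. Hence

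$$1-\eta_{k+1}/\eta_k\ge\varepsilon_\nu^2/(96P^{3/2}\ln I).$$

Since $\eta_1=2N$, this gives the bound on the number of rounds.

Let $V_\nu^\star$ be the optimal value for the utilities (9). When the loop stops, the second inequality in (6) and $\varepsilon_\nu\le1/3$ give $\eta_k\le2\varepsilon_\nu(1+V_\nu^\star)/P$. By the first inequality in (6), the gap of $\mathbf Z^\nu$ is at most $4\varepsilon_\nu(1+V_\nu^\star)$. Below, $C$ denotes constants independent of $\nu$. By compactness, this gap is at most $C\varepsilon_\nu$.

Let $\widetilde U(\mathbf X;\mathbf Q)$ be the sum of the utilities (9) with anchor $\mathbf Q$. It is smooth, it is concave in $\mathbf X$, and its gradient in $\mathbf X$ at $\mathbf X=\mathbf Q$ is $\nabla U(\mathbf Q)$. The function

$$\Gamma(\mathbf Q)=\max_{\mathbf X\in\mathcal Q}\widetilde U(\mathbf X;\mathbf Q)-\widetilde U(\mathbf Q;\mathbf Q)$$

is therefore nonnegative and Lipschitz on $\mathcal Q$, and it vanishes exactly at the stationary points. Write $\Gamma_\nu=\Gamma(\mathbf Q^\nu)$.

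By concavity, $\langle\nabla U(\mathbf Q^\nu),\mathbf Z^\nu-\mathbf Q^\nu\rangle\ge\Gamma_\nu-C\varepsilon_\nu$. Since $\nabla U$ is Lipschitz,

$$U(\mathbf Q^{\nu+1})\ge U(\mathbf Q^\nu)+\gamma_\nu\Gamma_\nu-C\gamma_\nu\varepsilon_\nu-C\gamma_\nu^2.$$

As $U$ is bounded, $\sum_\nu\gamma_\nu\Gamma_\nu<\infty$. The differences $|\Gamma_{\nu+1}^2-\Gamma_\nu^2|\le C\gamma_\nu(2\Gamma_\nu+C\gamma_\nu)$ are then summable, so $\Gamma_\nu$ converges. Its limit is zero because $\sum_\nu\gamma_\nu=\infty$. ∎

## Appendix D: Proofs of Lemma 12 and Theorem 11

*Proof of Lemma 12:* In each round, at most $\lfloor1/\kappa_j\rfloor$ SUs have a nonzero cap, and that cap is $\kappa_j$. The algorithm is therefore safe. Stage $j$ takes at most $2\kappa_j|S_j|+1\le4M+1$ rounds.

Suppose that stages $1,\dots,J$ end without stopping. For $j\le J$ we then have $\kappa_j=2M/|S_j|$ and $|S_{j+1}|\kappa_j<M$. Thus $|S_{j+1}|<|S_j|/2$. With $\kappa_0=0$, it follows that $\kappa_j-\kappa_{j-1}\ge\kappa_j/2$ for $j\le J$. The total size of the records after stage $J$ is less than $M$, so

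$$M>\sum_{j\le J}|S_{j+1}|(\kappa_j-\kappa_{j-1})\ge M\sum_{j\le J}\frac{|S_{j+1}|}{|S_j|}.$$

The inequality of arithmetic and geometric means gives $1/I\le|S_{J+1}|/|S_1|<J^{-J}$. Hence there are at most $J(I)$ stages.

The last stage adds at most $|S_j|\kappa_j\le2M$ to the total size. This proves $\|\mathbf g\|_\infty\le3M$.

After stage $j$, the record of each $i\in S_j$ is optimal under the cap $\kappa_j$. This is clear if the record was replaced. If it was kept, the new response was already allowed under the cap $\kappa_{j-1}$, so the record is at least as good. By concavity, a record of size less than $\kappa_j$ is optimal without any cap.

Suppose that the algorithm stops with $S_{j+1}=\emptyset$. Then every record is at least as good as every choice of size at most one. Comparison with an optimal profile in $\mathcal Q$ gives

$$V(\mathbf Q)-\langle\boldsymbol\mu+\lambda\mathbf 1,\mathbf g\rangle\ge V^\star-\langle\boldsymbol\mu,\mathbf 1\rangle-\lambda P.$$

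Since $\lambda P=\varepsilon A/2$, (10) follows.

Otherwise the total size is at least $M$. Every record is at least as good as silence, so

$$V(\mathbf Q)-\langle\boldsymbol\mu,\mathbf g\rangle\ge\lambda\|\mathbf g\|_1\ge\lambda M=A\ge V^\star,$$

and (10) holds again. ∎

*Proof of Theorem 11:* Make $L=\lceil36M^2P/\varepsilon^2\rceil$ queries. Choose their prices $\boldsymbol\mu^1=\mathbf 0,\boldsymbol\mu^2,\dots$ by projected online gradient descent on $\{\boldsymbol\mu\ge\mathbf 0:\|\boldsymbol\mu\|_1\le A\}$, with losses $\langle\boldsymbol\mu,\mathbf 1-\mathbf g^l\rangle$.

Suppose that the gradients have norm at most $G$ and that the set lies within distance $R$ of the starting point. Then the step size $R/(G\sqrt L)$ gives regret at most $RG\sqrt L$ [17]. Here $R=A$ and $G=3M\sqrt P$, so the average regret is at most $\varepsilon A/2$.

Let $\bar{\mathbf Q}$, $\bar{\mathbf t}_i$ and $\bar{\mathbf g}$ be the averages of the returned quantities, and put $\rho=\max\{1,\|\bar{\mathbf g}\|_\infty\}$. The minimum of $\langle\boldsymbol\mu,\mathbf 1-\bar{\mathbf g}\rangle$ over the price set is $-A(\rho-1)$. Averaging (10) and using concavity gives

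$$V(\bar{\mathbf Q})-A(\rho-1)\ge V^\star-\varepsilon A .$$

By convexity, $\bar{\mathbf Q}_i/\rho$ causes interference at most $\bar{\mathbf t}_i/\rho$, so $\bar{\mathbf Q}/\rho\in\mathcal Q$. By concavity and $V^\star\le A$,

$$V(\bar{\mathbf Q})\le\rho V(\bar{\mathbf Q}/\rho)\le V(\bar{\mathbf Q}/\rho)+(\rho-1)A.$$

Hence $V(\bar{\mathbf Q}/\rho)\ge V^\star-\varepsilon A$.

In a final round, give each SU the budget $\bar{\mathbf t}_i/\rho$ free of charge. These budgets sum to at most $\mathbf 1$, and the response has total utility at least $V(\bar{\mathbf Q}/\rho)$. The total number of rounds is at most $L(4M+1)J(I)+1=O(P^4\varepsilon^{-5}J(I))$.

If safety is not required, a query takes one round: serve all SUs at once with cap one. If the total size exceeds $M$, keep a subset of the responses with total size in $[M,M+1]$, and set the other records to zero. The proof of (10) is unchanged, so $L+1=O(P^3\varepsilon^{-4})$ rounds suffice. ∎
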